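\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\rms}{\operatorname{rms}}

\title{Minimax Doubly Robust Dose-Response Estimation under Networked Interference via Stratified Targeted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under networked interference, main, spillover and total effects are contrasts of one dose-response function. The targeted estimator TNet of Chen et al.\ (2024) has the error bound $n^{-1/3}\sqrt{\log n}+r_1r_2$, where $r_1$ and $r_2$ are the errors of the propensity and outcome models. That bound is derived as if units were independent. We determine the minimax rate, up to constants, for every pattern of local dependence. For a continuous exposure, two derivatives and $r_2\ge n^{-2/5}$, it is
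\[
n^{-2/5}+\Lambda+r_2^{4/5}\,\Gamma+r_1r_2 ,
\]
where $\Lambda$ is a fractional packing index of the network and $\Gamma$ is a covering index. The third term shows that dependence makes double robustness asymmetric: even a known propensity score cannot fully compensate for a poor outcome model. We attain the rate by stratifying units with a greedy cover and targeting each stratum separately, without knowing $r_1$ or $r_2$. The analysis extends to any smoothness $s\ge1$, to discrete exposures, and to models trained on the same data. We also show that TNet itself, with more knots, attains $n^{-2/5}+r_1r_2$ under its original conditions.
\end{abstract}

\section{Introduction}

In epidemiology, marketing and many other fields, the outcome of a unit responds to the treatments of its neighbors. For example, the risk of infection depends on a person's own vaccination $t$ and on the vaccinated share $z$ of her contacts. The dose-response function $\psi(t,z)$ records the average outcome under each pair, and its contrasts are the \textit{main}, \textit{spillover} and \textit{total effects} \citep{forastiere}.

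\citet{chen} proposed TNet, a doubly robust (DR) estimator of $\psi$ that corrects an outcome network with a spline perturbation. Their Theorem 6.1 assumes two bounded derivatives and states that
\begin{equation}\label{eq:old}
\|\hat\psi-\psi\|_{L^2}=O_p\big(n_0^{-1/3}\sqrt{\log n_0}+n_1^{-1/3}\sqrt{\log n_1}+r_1r_2\big).
\end{equation}
Here $n_0,n_1$ are the sizes of the two arms, and $r_1,r_2$ are the uniform errors of the propensity and outcome models.

However, the network does not appear in \eqref{eq:old}, and the proof uses concentration inequalities for independent samples. In the vaccination example, one clinic can move the exposures of a whole district together. The errors that the outcome model makes in this district then fall at the same value of $z$, where they look like a feature of $\psi$. Moreover, the share of treated neighbors is discrete, whereas the proof uses a density. This raises a basic question: how accurately can $\psi$ be estimated on a given network?

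We divide it into three parts.
1.~Which features of a network limit accuracy (Section~\ref{sec:what})?
2.~How should the targeting step use them (Section~\ref{sec:how})?
3.~What rate results, and can any estimator do better (Section~\ref{sec:analysis})?
Our contributions are the following.
\begin{itemize}
\item We design a stratified targeted estimator and prove a finite-sample bound for it on every network, allowing hubs and discrete exposures (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for each individual dependence structure, with no logarithmic gap. It covers all structures when the exposure is continuous, and a class of structures when it is discrete (Theorem~\ref{thm:lower}).
\item We improve \eqref{eq:old} to $n^{-2/5}+r_1r_2$ for the original TNet, and extend the guarantee to bounded-degree dependence (Theorem~\ref{thm:tnet}).
\end{itemize}

\section{Related Works}

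\textbf{Dose-response estimation} is well developed for independent units. \citet{kennedy} obtain $n^{-2/5}$ plus a product of nuisance errors by smoothing a DR pseudo-outcome. \citet{bonvini} analyze general second-stage regressions, and reduce the product term when the nuisances are also smooth in the covariates. Spline targeted regularization is due to \citet{nie}. Thus $n^{-2/5}+r_1r_2$ is a known benchmark for independent data, and our main result says what replaces it on a network. Our notion of optimality is the structure-agnostic one of \citet{bkw} and \citet{jin}, who show that product terms are unavoidable for scalar functionals.

\textbf{Causal inference on a single network} includes targeted and double machine learning estimators of scalar effects \citep{ogburn,emmenegger}. \citet{cao} avoid cross-fitting through a stability condition. \citet{schroder} give upper bounds for kernel-smoothed orthogonal estimators with continuous exposures, in a partial identification framework. \citet{kandiros} and \citet{karwa} derive graph-dependent minimax bounds for scalar contrasts in designed experiments. To our knowledge, the minimax rate for the observational curve has not been determined as a function of the network.

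\textbf{Learning from dependent examples} supplies several of our tools. The inequality of \citet{finner} gives concentration for functions of shared independent variables. Related tail bounds appear in \citet{gavinsky}, fractional matching weights in \citet{wang}, and coloring arguments in \citet{janson}. \citet{shimizu} studies kernel regression with growing clusters and cluster-level regressors. An error floor caused by a common sampling grid appears in functional data analysis \citep{caiyuan}.

\section{Notations, Assumptions, Estimands}

The network on units $[n]=\{1,\dots,n\}$ is fixed. Unit $i$ has pre-treatment covariates $W_i$, for example its own features and those of its neighbors. Their law $P_i$ may vary with $i$. The unit receives $A_i=(T_i,Z_i)\in\mathcal A=\{0,1\}\times[0,1]$, consisting of its treatment and its neighborhood exposure. We observe $O_i=(A_i,W_i)$ and the outcome $Y_i$.

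Each unit has a known resolution $d_i\in\{1,2,\dots,\infty\}$, recorded in $W_i$. If $Z_i$ is the share of treated neighbors, $d_i$ is the degree. The value $d_i=\infty$ denotes a continuous exposure, as in the analysis of \citet{chen}. Let $\nu_d$ be counting measure on $\{0,1\}$ times the uniform law on $\{0,1/d,\dots,1\}$, or on $[0,1]$ if $d=\infty$. We write $\|\cdot\|$ for the norm of $L^2(\nu_\infty)$.

Fix $s\ge1$ and $c\ge4$, and put $q=\lceil s\rceil$ and
\[
\alpha=\frac{s}{2s+1}.
\]
Let $\cH^s(c)$ contain the functions on $[0,1]$ whose derivatives of orders $0,\dots,q-1$ are bounded by $c$ and whose $(q-1)$-th derivative is $(s-q+1)$-H\"older with constant $c$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $s$ and $c$, and never on the network. The fitted outcome model $\hat\mu$ and propensity model $\hat g$ take values in deterministic classes $\cU$ and $\cQ$.

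\begin{assumption}[Local Dependence]\label{as:dep}
There are finitely many independent random elements $\xi_j$, called \emph{sources}, and known sets $S_j\subseteq[n]$, such that $O_i$ is a function of $(\xi_j:i\in S_j)$. Every singleton is among the $S_j$.
\end{assumption}

\begin{assumption}[Outcome Model]\label{as:out}
$Y_i=\mu(O_i)+V_i$. The $V_i$ are independent of each other and of the sources, and $\E e^{\lambda V_i}\le e^{c^2\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
Given $W_i=w$, $A_i$ has density $g(a,w)$ with respect to $\nu_{d_i}$. The function $g$ and all members of $\cQ$ take values in $[1/c,c]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$f(t,\cdot,w)\in\cH^s(c)$ for all $t,w$ and all $f\in\cU\cup\{\mu\}$.
\end{assumption}

For instance, let $\xi_j$ hold the features and private randomness of node $j$, and let each treatment depend on the sources within distance one. Then $S_j$ is the ball of radius two around $j$. Shocks to villages or to overlapping communities are further sources. Sources need not be observed, and independent sampling is the case where all $S_j$ are singletons. We assume no smoothness in $w$ and none for $g$.

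Our \textbf{goal} is to estimate
\[
\psi(a)=\frac1n\sum_{i=1}^n\int\mu(a,w)\,P_i(dw).
\]
Under the consistency, neighborhood interference and unconfoundedness assumptions of \citet{chen}, this is the average potential outcome at $a$. With discrete exposures, $\mu$ is the smooth response function that extends the attainable levels.

\section{What Makes a Network Difficult?}\label{sec:what}

Two indices of the family $(S_j)$ turn out to be enough.

\begin{definition}[Covering Index]
Let $\rho(k)$ be the largest fraction of the units that lies in a union of at most $k$ of the sets $S_j$. Define
\[
\Gamma=\Big(\sum_{v=0}^\infty\rho(2^v)^2\,2^{-2\alpha v}\Big)^{1/2}.
\]
\end{definition}

\begin{definition}[Packing Index]
A vector $b\in(0,1]^n$ is a \emph{packing} if $\sum_{i\in S_j}b_i\le1$ for every $j$. Define
\[
\Lambda=\min_{b\text{ a packing}}\ \frac1n\Big(\sum_{i=1}^n\frac1{b_i}\Big)^{1/2}.
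\]
\end{definition}

If $k$ sources drive a fraction $\rho(k)$ of the population, the curve of that fraction may have to be learned from $k$ observations. This suggests an error $\rho(k)k^{-\alpha}$, and $\Gamma$ combines these errors over scales. The index $\Lambda$ measures the error of averaging over dependent covariates. For independent units, $\Gamma\asymp n^{-\alpha}$ and $\Lambda=n^{-1/2}$.

\begin{lemma}\label{lem:index}
Let $\Delta=\max_j|S_j|$.
\begin{enumerate}
\item[(a)] $\rho(k)/\sqrt k\le\Lambda\le\sqrt{\Delta/n}$ for every $k\ge1$.
\item[(b)] $n^{-\alpha}+\Lambda\lesssim\Gamma\lesssim(\Delta/n)^\alpha$.
\item[(c)] There is a probability vector $(y_j)$ for which all $y^{(i)}=\sum_{j:i\in S_j}y_j$ are positive and $n^{-1}\sum_i\sqrt{y^{(i)}}=\Lambda$.
\end{enumerate}
\end{lemma}

\section{How to Design a Targeted Estimator for a Given Network?}\label{sec:how}

TNet fits one perturbation at one resolution. Units attached to a hub may support only a coarse correction, while the other units support a fine one. We therefore keep $\hat\mu$ and $\hat g$, and replace the perturbation step by three modules.

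In the \textbf{stratification module}, we run the greedy set cover algorithm. At each step, choose a set $S_j$ with the most unlisted units and append these units to a list as one batch. Relabel the units in list order, and let $\Delta_i$ be the size of the batch containing $i$. For $0\le u\le\log_2n$, let
\[
p_u=2^{u+1}/n,\qquad m_u=\min\{2^v:\ v\in\{0,1,\dots\},\ 2^v\ge 2^u/\Delta_{2^u}\}.
\]
Let $u_0$ be the last index with $m_u=1$. The strata are
\[
G_{u_0}=\{i\in[n]:i<2^{u_0+1}\},\qquad G_u=\{i\in[n]:2^u\le i<2^{u+1}\}\quad(u>u_0).
\]
From now on $u$ ranges over $u_0\le u\le\log_2n$. The number $m_u$ acts as the effective sample size of $G_u$.

\begin{lemma}\label{lem:greedy}
For all $u$ and $j$, we have $|G_u|\le np_u$ and $|S_j\cap G_u|\le np_u/m_u$. Moreover, $m_{u+1}\ge2m_u$ and $\sum_up_u^2m_u^{-2\alpha}\le4\Gamma^2$.
\end{lemma}

In the \textbf{basis module}, let $\mathcal B_\ell$ consist of the functions on $\mathcal A$ that, in each arm, are polynomials of degree less than $q$ on each dyadic interval of length $2^{-\ell}$. Put $\mathcal B_{-1}=\{0\}$. Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal B_\ell\ominus\mathcal B_{\ell-1}$, with kernel $\Pi_\ell(\cdot,\cdot)$.

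For $d<\infty$, let $I_df(t,z)$ be the value at $z$ of the Lagrange polynomial that interpolates $f(t,\cdot)$ at the $\min(q,d+1)$ grid points nearest to $z$, with ties broken to the left. Let $I_\infty$ be the identity. Define
\[
\kappa_{i\ell}(a)=
\begin{cases}
\Pi_\ell(\cdot,a),&d_i=\infty,\\
(d_i+1)\,\Pi_\ell I_{d_i}\mathbf 1_{\{a\}},&d_i<\infty.
\end{cases}
\]

In the \textbf{perturbation module}, put $L=\lceil\log_2n\rceil$ and $R=2^{s+2}c$. For $0\le\ell\le L$, compute
\[
\tilde\epsilon_{u\ell}=\frac1n\sum_{i\in G_u}\frac{Y_i-\hat\mu(O_i)}{\hat g(O_i)}\,\kappa_{i\ell}(A_i),
\]
and let $\hat\epsilon_{u\ell}$ be its projection onto the centered ball of radius $Rp_u2^{-\ell s}$. The final estimator is
\begin{equation}\label{eq:est}
\hat\psi=\frac1n\sum_{i=1}^n\hat\mu(\cdot,W_i)+\sum_u\sum_{\ell=0}^L\hat\epsilon_{u\ell}.
\end{equation}
With continuous exposures, $\sum_\ell\hat\epsilon_{u\ell}$ minimizes the targeted loss
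\[
\mathcal L_u(\epsilon)=\|\epsilon\|^2-\frac2n\sum_{i\in G_u}\epsilon(A_i)\frac{Y_i-\hat\mu(O_i)}{\hat g(O_i)}
\]
over $\epsilon\in\mathcal B_L$ subject to $\|\Pi_\ell\epsilon\|\le Rp_u2^{-\ell s}$ for all $\ell$. The procedure uses $s$ and $c$, but not the accuracy of the fitted models.

\section{Analysis of the Estimator}\label{sec:analysis}

For a class $\cF$, let $N(\delta,\cF)$ be its covering number in the uniform norm. Define
\[
J_\cF(r)=\int_0^r\sqrt{1+\log N(\delta,\cF)}\,d\delta,\qquad D(r)=\frac1n\sum_{i=1}^n\min(r,d_i^{-s}).
\]
The discretization term $D$ vanishes for continuous exposures.

\begin{theorem}[Convergence Rate]\label{thm:upper}
Suppose Assumptions \ref{as:dep}--\ref{as:smooth} hold and $J_\cU(1),J_\cQ(1)\le c$. For $0\le r_1\le 2c$ and $0<r_2\le2c$, let $\mathcal E$ be the event that $\|\hat g-g\|_\infty\le r_1$ and $\|\hat\mu-\mu\|_\infty\le r_2$. Put $\bar r_2=J_\cU(r_2)$. Then the estimator \eqref{eq:est} satisfies
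\[
\big(\E[\mathbf 1_{\mathcal E}\|\hat\psi-\psi\|^2]\big)^{1/2}\lesssim n^{-\alpha}+\Lambda+\bar r_2^{\,2\alpha}\,\Gamma+r_1r_2+D(r_2).
\]
\end{theorem}

The models may be trained on the same data. If they are trained on independent data, we can condition on them and take $\cU$ and $\cQ$ to be singletons. Then $\bar r_2=r_2$, whatever the complexity of the learners. For training on the same data, $\bar r_2\lesssim1$ always holds, so $\bar r_2\asymp r_2$ when the outcome error stays bounded away from zero. If $N(\delta,\cU)$ is polynomial in $1/\delta$, then $\bar r_2=O(r_2\sqrt{\log(1/r_2)})$ as $r_2\to0$.

To state optimality, fix $(S_j)$ and $(d_i)$ and define
\[
\mathfrak R(r_1,r_2)=\inf_{\check\psi}\ \sup\ \big(\E\|\check\psi-\psi\|^2\big)^{1/2}.
\]
The supremum runs over deterministic fits $(\hat g,\hat\mu)$ and all models that satisfy Assumptions \ref{as:dep}--\ref{as:smooth} with $\cQ=\{\hat g\}$, $\cU=\{\hat\mu\}$, $\|\hat g-g\|_\infty\le r_1$ and $\|\hat\mu-\mu\|_\infty\le r_2$. The estimator $\check\psi$ may use the data, the fits, $r_1$ and $r_2$.

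\begin{theorem}[Minimax Rate]\label{thm:lower}
Let $(S_j)$ be any family as in Assumption~\ref{as:dep}. Suppose $d_i$ is constant on each $S_j$, as is always the case for continuous exposures. For all $n$, $r_1\in[0,1]$ and $r_2\in(0,1]$,
\begin{equation}\label{eq:minimax}
\mathfrak R(r_1,r_2)\asymp\min(r_2,n^{-\alpha})+\Lambda+r_2^{2\alpha}\,\Gamma+r_1r_2+D(r_2).
\end{equation}
The rate is attained by \eqref{eq:est} if $r_2\ge n^{-\alpha}$, and by its first sum alone otherwise.

Further, let the network be a disjoint union of complete bipartite graphs $K_{d,d}$ of arbitrary sizes, and let the $S_j$ be its components and the singletons. Then \eqref{eq:minimax} remains true when every $Z_i$ is required to equal the share of treated neighbors of $i$.
\end{theorem}

The term $r_2^{2\alpha}\Gamma$ does not contain $r_1$. For independent units it is dominated by the other terms, but on a network it can determine the rate. An accurate outcome model reduces the cost of dependence, and an accurate propensity model cannot take its place.

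Our last result concerns the original TNet. Given $\hat\mu$ and $\hat g$, let $\hat\epsilon$ minimize $\sum_i\{Y_i-\hat\mu(O_i)-\epsilon(A_i)/\hat g(O_i)\}^2$ over splines of a fixed degree at least one, on $K$ equal intervals in each arm. Then
\[
\hat\psi^{\rm TNet}(a)=\frac1n\sum_{i=1}^n\Big\{\hat\mu(a,W_i)+\frac{\hat\epsilon(a)}{\hat g(a,W_i)}\Big\}.
\]

\begin{theorem}[Rate of TNet]\label{thm:tnet}
Suppose Assumptions \ref{as:dep}--\ref{as:smooth} hold with $s=2$ and continuous exposures, and that:
\begin{enumerate}
\item each unit shares a source with at most $c$ other units;
\item $f(t,\cdot,w)\in\cH^2(c)$ for all $t,w$ and all $f\in\cQ\cup\{g\}$;
\item for $\cF\in\{\cU,\cQ\}$, independent Rademacher signs $\tau_i$, and every set $G$ of units no two of which share a source, $\E\sup_{f\in\cF}|\sum_{i\in G}\tau_if(O_i)|\le c\sqrt{|G|}$;
\item $K\asymp n^{1/5}$.
\end{enumerate}
If $\|\hat g-g\|_\infty=O_p(r_1(n))$ and $\|\hat\mu-\mu\|_\infty=O_p(r_2(n))$, then
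\[
\|\hat\psi^{\rm TNet}-\psi\|=O_p\big(n^{-2/5}+r_1(n)r_2(n)\big).
\]
\end{theorem}

For i.i.d.\ units and fixed classes, condition 3 says that $\mathrm{Rad}_n(\cU)$ and $\mathrm{Rad}_n(\cQ)$ are $O(n^{-1/2})$. The hypotheses are then those of \citet{chen}, with their bounds read as uniform over both classes. The only change is the number of knots, which is of order $n^{1/6}$ in their proof. No entropy condition is used here.

\section{Examples}

We take $s=2$ and $r_2\ge n^{-2/5}$. Exposures are continuous in the first two examples.

\textbf{Evenly spread dependence.} Suppose $O(n/\Delta)$ sources cover half of the units. By Lemma~\ref{lem:index} and the definition of $\Gamma$, we have $\Lambda\asymp\sqrt{\Delta/n}$ and $\Gamma\asymp(\Delta/n)^{2/5}$. Hence
\[
\mathfrak R\asymp\Big(\frac{1+r_2^2\Delta}{n}\Big)^{2/5}+\sqrt{\frac\Delta n}+r_1r_2 .
\]
The rate $n^{-2/5}$ is attainable exactly when $\Delta\lesssim n^{1/5}$, $r_2\lesssim\Delta^{-1/2}$ and $r_1r_2\lesssim n^{-2/5}$. If $r_1=0$, $r_2=1$ and $\Delta\asymp n^\beta$ with $\beta>1/6$, no estimator has worst-case risk of the order in \eqref{eq:old}.

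\textbf{Hubs.} Suppose the largest $S_j$ has size of order $n^\beta$, and the $k$-th largest has size $O((n/k)^\beta)$ for $k\le n$, where $0<\beta<1$ and $\beta\ne3/5$. Then $\rho(k)=O((k/n)^{1-\beta})$, so $\Gamma=O(n^{-2/5}+n^{\beta-1})$. Since $\rho(1)\le\Lambda\lesssim\Gamma$,
\[
\mathfrak R\asymp n^{-2/5}+n^{\beta-1}+r_1r_2 .
\]
Hubs cost nothing when $\beta<3/5$, far beyond the threshold $1/5$ of the first example.

\textbf{Shares of treated neighbors.} Take $n/(2d)$ copies of $K_{d,d}$ and a known propensity score. If $r_2=1$, then $\mathfrak R\asymp(d/n)^{2/5}+d^{-2}$, which is at least of order $n^{-1/3}$ for every $d$. If instead $r_2\le n^{-1/10}$ and $d\asymp n^{1/5}$, the rate is $n^{-2/5}$.

\section{Conclusion}

Two computable-in-principle indices of a network determine how well its dose-response function can be estimated, and stratified targeting attains the resulting rate. Some limits remain. The lower bound is a worst case over unit-specific covariate laws and all dependence allowed by the $S_j$, so smaller models may admit faster rates. It does not cover unequal finite degrees within one source. For training on the same data, we do not know whether $\bar r_2$ can always be replaced by $r_2$. Finally, we assume independent outcome noise and strong overlap, and the latter requires correlated treatments when degrees are large.

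\section*{Impact Statement}

This work is theoretical and reports no experiments. Its bounds may help analysts judge how much a networked study can reveal about spillovers.

\appendix

\section{Additional Notations and Tools}

Write $\rms(X)=(\E X^2)^{1/2}$. For a function $f(a,w)$, let $P_if=\int f(\cdot,w)P_i(dw)$, $\bar Pf=n^{-1}\sum_iP_if$ and $\bar P_nf=n^{-1}\sum_if(\cdot,W_i)$. These are functions of $a$. Let $\PP_nf=n^{-1}\sum_if(O_i)$ and $\PP f=n^{-1}\sum_i\E f(O_i)$. Fitted functions are held fixed in all these integrals. We use four standard results.

\textbf{Finner's inequality} \citep{finner}. Under Assumption~\ref{as:dep}, let $h_i\ge0$ and $b_i>0$ for $i\in G$, with $\sum_{i\in S_j\cap G}b_i\le1$ for every $j$. Then $\E\prod_{i\in G}h_i(O_i)^{b_i}\le\prod_{i\in G}(\E h_i(O_i))^{b_i}$.

\textbf{Dudley's bound} \citep[Section 2.2]{vw}. Let $\cF$ be bounded by $r$. Let $(X_f)$ be a continuous real process on $\cF\cup\{0\}$ with $X_0=0$ and $\E\exp\{(X_f-X_{f'})^2/(M\|f-f'\|_\infty)^2\}\le2$ for $f\ne f'$. Then $\rms(\sup_f|X_f|)\lesssim MJ_\cF(r)$.

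\textbf{Contraction} \citep[Theorem 4.12]{lt}. If the maps $\varphi_i$ are $M$-Lipschitz and vanish at zero, then $\E\sup_x|\sum_i\tau_i\varphi_i(x_i)|\le2M\,\E\sup_x|\sum_i\tau_ix_i|$, where $x$ ranges over any bounded set of vectors.

\textbf{Testing bounds} \citep[Chapter 2]{tsybakov}. If a parameter differs by $\delta$ between two laws, the average of the two mean squared errors of any estimator is at least $\delta^2(1-\mathrm{TV})/4$. Also $\mathrm{TV}^2\le H^2=\int(\sqrt p-\sqrt{p'})^2$, and $H^2$ is subadditive over independent coordinates.

\section{Proofs of Lemmas \ref{lem:index} and \ref{lem:greedy}}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
The greedy rule gives $\Delta_1\ge\Delta_2\ge\cdots$ and $|S_j\cap\{i,\dots,n\}|\le\Delta_i$ for all $i,j$. The bound on $|G_u|$ is immediate, and it gives the bound on $|S_j\cap G_u|$ for $u=u_0$. For $u>u_0$ we have $m_u<2^{u+1}/\Delta_{2^u}$, so $|S_j\cap G_u|\le\Delta_{2^u}<np_u/m_u$.

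The ratio $2^u/\Delta_{2^u}$ at least doubles at each step, and $m_{u_0+1}\ge2$. Hence $m_{u+1}\ge2m_u$. If unit $2^u$ lies in batch number $k$, then $(k-1)\Delta_{2^u}<2^u$, so $k\le m_u$. The first $2^u$ units are thus covered by $m_u$ sources, and $p_u\le2\rho(m_u)$. The $m_u$ are distinct powers of two, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
(a) The constant vector $1/\Delta$ is a packing. If $G$ is a union of $k$ sets $S_j$ and $b$ is a packing, then $|G|^2\le\sum_{i\in G}b_i\sum_{i\in G}b_i^{-1}\le k\sum_ib_i^{-1}$.

(b) The upper bound follows by summing $\rho(k)\le\min(1,k\Delta/n)$ over scales. Since $\rho(k)=1$ for $k\ge n$, we have $\Gamma\gtrsim n^{-\alpha}$. Let $M=\sum_up_um_u^{-1/2}$, and put $b_i=\sqrt{m_u}/(nM)$ for $i\in G_u$. By Lemma~\ref{lem:greedy}, $b$ is a packing and $\sum_ib_i^{-1}\le n^2M^2$. As $\alpha<1/2$,
\[
\Lambda\le M\le2\Gamma\Big(\sum_um_u^{2\alpha-1}\Big)^{1/2}\lesssim\Gamma .
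\]

(c) Let $b$ minimize the convex function $\Sigma=\sum_ib_i^{-1}$ over packings. The Karush--Kuhn--Tucker conditions give $\lambda_j\ge0$ with $b_i^{-2}=\sum_{j:i\in S_j}\lambda_j$ and $\lambda_j=\lambda_j\sum_{i\in S_j}b_i$. Summing the second identity gives $\sum_j\lambda_j=\Sigma$. For $y_j=\lambda_j/\Sigma$, we obtain $\sqrt{y^{(i)}}=1/(b_i\sqrt\Sigma)$. These numbers sum to $\sqrt\Sigma=n\Lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We must show that $\rms(\mathbf 1_{\mathcal E}\|\hat\psi-\psi\|)\lesssim n^{-\alpha}+\Lambda+\bar r_2^{\,2\alpha}\Gamma+r_1r_2+D(r_2)$. We start with a maximal inequality and a summation lemma.

\begin{lemma}\label{lem:max}
Let $G$ and $(b_i)$ be as in Finner's inequality, and put $\sigma^2=\sum_{i\in G}b_i^{-1}$. Let $\cF$ be bounded by $r$. Let $x_i(f)\in L^2(\nu_\infty)$ be a function of $O_i$ that is linear in $f$, with $\|x_i(f)\|\le M\|f\|_\infty$. Then
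\begin{align*}
\rms\Big(\sup_{f\in\cF}\Big\|\sum_{i\in G}\{x_i(f)-\E x_i(f)\}\Big\|\Big)&\lesssim M\sigma J_\cF(r),\\
\rms\Big(\sup_{f\in\cF}\Big\|\sum_{i\in G}V_ix_i(f)\Big\|\Big)&\lesssim M\sqrt{|G|}\,J_\cF(r).
\end{align*}
\end{lemma}

\begin{proof}
Let $X_i$ be vector-valued functions of $O_i$ with $\|X_i\|\le1$. By linearity, the triangle inequality and Dudley's bound, it suffices to prove
\[
\E\exp\frac{\|\sum_iX_i\|^2}{32\sigma^2}\le2\ \text{ if all }\E X_i=0,\qquad
\E\exp\frac{\|\sum_iV_iX_i\|^2}{4c^2|G|}\le2 .
\]
By monotone convergence we may work in finite dimension. Let $\gamma$ be an independent standard Gaussian vector. Then $e^{\lambda^2\|x\|^2/2}=\E_\gamma e^{\lambda\langle\gamma,x\rangle}$, and $\E_\gamma e^{\langle\gamma,x\rangle^2/4}\le\sqrt2$ when $\|x\|\le1$.

For the first bound, put $\lambda=1/(4\sigma)$, $\pi_i=1/(b_i\sigma^2)$ and $b_i'=(b_i+\pi_i)/2$. The $\pi_i$ sum to one, so Finner's inequality applies to $b'$. Using it together with $e^x\le x+e^{x^2}$, we get for fixed $\gamma$
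\[
\E e^{\lambda\sum_i\langle\gamma,X_i\rangle}
\le\prod_i\Big(\E e^{\lambda^2\langle\gamma,X_i\rangle^2/b_i'^2}\Big)^{b_i'}
\le\prod_i\Big(\E e^{2\lambda^2\langle\gamma,X_i\rangle^2/(b_i'\pi_i)}\Big)^{\pi_i/2}
\le\prod_i\Big(\E e^{\langle\gamma,X_i\rangle^2/4}\Big)^{\pi_i/2}.
\]
The second step is monotonicity of $L^p$ norms, since $1/b_i'\le2/\pi_i$. The third uses $b_i'\pi_i\ge1/(2\sigma^2)$. H\"older's inequality in $\gamma$ bounds the mean of the right side by $2^{1/4}$.

For the second bound, put $\lambda^2=1/(2c^2|G|)$ and condition on the sources. By Assumption~\ref{as:out} and convexity,
\[
\E_Ve^{\lambda\sum_iV_i\langle\gamma,X_i\rangle}\le\exp\Big(\frac1{4|G|}\sum_i\langle\gamma,X_i\rangle^2\Big)\le\frac1{|G|}\sum_ie^{\langle\gamma,X_i\rangle^2/4}.
\]
The mean over $\gamma$ is at most $\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:sum}
If $0<\sigma_{u+1}\le\sigma_u/\sqrt2$ for all $u$, then
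\[
\sum_{\ell\ge0}\Big(\sum_up_u\min(2^{-\ell s},\sigma_u2^{\ell/2})\Big)^2\lesssim\sum_up_u^2\sigma_u^{4\alpha}.
\]
\end{lemma}

\begin{proof}
Define real numbers $\ell_u$ by $\sigma_u=2^{-\ell_u(s+1/2)}$. They are at least $1/(2s+1)$ apart. Since $\sigma_u^{2\alpha}=2^{-\ell_us}$, the minimum is at most $\sigma_u^{2\alpha}w_{u\ell}$, where $w_{u\ell}=2^{-|\ell-\ell_u|/2}$. Both $\sum_uw_{u\ell}$ and $\sum_\ell w_{u\ell}$ are bounded. By Cauchy--Schwarz, the $\ell$-th square is $\lesssim\sum_uw_{u\ell}\,p_u^2\sigma_u^{4\alpha}$. Now sum over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Properties of the basis.} Let $f$ lie in $\cH^s(2c)$ in each arm. By Taylor's theorem, its distance from $\mathcal B_\ell$ is at most $2\sqrt2\,c\,2^{-\ell s}$. Hence $\|\Pi_\ell f\|\le R2^{-\ell s}$ for all $\ell\ge0$.

The nodes used by $I_d$ at $z$ are consecutive and lie within $q/d$ of $z$, so their Lagrange coefficients are bounded by $q^q$. Thus $I_d$ is bounded in the uniform norm, and $\int|I_d\mathbf 1_{\{a\}}|\,d\nu_\infty\lesssim1/d$. If $d+1\ge q$, then $I_d$ reproduces Taylor polynomials of degree less than $q$. Otherwise $d^{-s}\gtrsim1$. In both cases,
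\begin{equation}\label{eq:interp}
\|I_df-f\|_\infty\lesssim\min(\|f\|_\infty,d^{-s}).
\end{equation}
The Legendre basis of $\mathcal B_\ell$ gives $\|\Pi_\ell(\cdot,a)\|^2\le q^22^\ell$, and therefore $\|\Pi_\ell h\|\le q2^{\ell/2}\int|h|\,d\nu_\infty$. Consequently, for bounded $h$,
\begin{equation}\label{eq:kappa}
\|\kappa_{i\ell}(a)\|\lesssim2^{\ell/2},\qquad\int\kappa_{i\ell}(a)h(a)\,\nu_{d_i}(da)=\Pi_\ell I_{d_i}h .
\end{equation}

\textbf{Decomposition.} Work on $\mathcal E$. Put $f_i=P_i(\mu-\hat\mu)$ and $\epsilon_{u\ell}=n^{-1}\sum_{i\in G_u}\Pi_\ell f_i$. Then
\begin{equation}\label{eq:dec}
\hat\psi-\psi=(\bar P_n-\bar P)\hat\mu+\sum_{\ell\le L}\sum_u(\hat\epsilon_{u\ell}-\epsilon_{u\ell})-\sum_{\ell>L}\Pi_\ell\bar P(\mu-\hat\mu).
\end{equation}
The last term has norm $\lesssim n^{-s}\le n^{-\alpha}$. For the first, apply Lemma~\ref{lem:max} to $\cU$ with $x_i(f)=f(\cdot,W_i)$ and an optimal packing. Since $J_\cU(c)\le cJ_\cU(1)$,
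\begin{equation}\label{eq:plugin}
\rms\big(\|(\bar P_n-\bar P)\hat\mu\|\big)\lesssim\Lambda .
\end{equation}

For the middle term, let $\hat f=(\mu-\hat\mu)/\hat g$ and $x_{i\ell}(f)=f(O_i)\kappa_{i\ell}(A_i)$. By \eqref{eq:kappa}, $\E x_{i\ell}(f)=\Pi_\ell I_{d_i}P_i(fg)$ for fixed $f$. We have $\tilde\epsilon_{u\ell}-\epsilon_{u\ell}=B_{u\ell}+N_{u\ell}+M_{u\ell}$, where
\begin{gather*}
B_{u\ell}=\frac1n\sum_{i\in G_u}\Pi_\ell\beta_i,\qquad \beta_i=I_{d_i}P_i\big(\hat f(g-\hat g)\big)+(I_{d_i}f_i-f_i),\\
N_{u\ell}=\frac1n\sum_{i\in G_u}V_i\,x_{i\ell}(1/\hat g),\qquad
M_{u\ell}=\frac1n\sum_{i\in G_u}\big\{x_{i\ell}(\hat f)-\Pi_\ell I_{d_i}P_i(\hat fg)\big\}.
\end{gather*}
The target $\epsilon_{u\ell}$ lies in the ball onto which we project. This ball has diameter $a_{u\ell}=2Rp_u2^{-\ell s}$, and projection is a contraction. Hence
\[
\|\hat\epsilon_{u\ell}-\epsilon_{u\ell}\|\le\|B_{u\ell}\|+\min(a_{u\ell},\|N_{u\ell}\|)+\min(a_{u\ell},\|M_{u\ell}\|).
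\]
Different levels are orthogonal. So the middle term of \eqref{eq:dec} has norm at most $\{\sum_\ell(\sum_u\|\hat\epsilon_{u\ell}-\epsilon_{u\ell}\|)^2\}^{1/2}$, and we may bound the three contributions separately.

\textbf{Bound on the bias term.} By \eqref{eq:interp}, $\|\beta_i\|\lesssim r_1r_2+\min(r_2,d_i^{-s})$. The inequalities of Minkowski and Bessel give
\[
\Big\{\sum_\ell\Big(\sum_u\|B_{u\ell}\|\Big)^2\Big\}^{1/2}\le\frac1n\sum_i\|\beta_i\|\lesssim r_1r_2+D(r_2).
\]

\textbf{Bound on the noise term.} The class $\{1/g':g'\in\cQ\}$ has a bounded entropy integral. Lemma~\ref{lem:max} gives $\rms(\|N_{u\ell}\|)\lesssim p_u2^{\ell/2}\sigma_u$ with $\sigma_u=(np_u)^{-1/2}$. By Minkowski's inequality in $u$ and Lemma~\ref{lem:sum}, the mean square of this contribution is
\[
\lesssim n^{-2\alpha}\sum_up_u^{2-2\alpha}\lesssim n^{-2\alpha}.
\]

\textbf{Bound on the dependence term.} On $\mathcal E$, $\hat f$ belongs to the deterministic class
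\[
\cF=\{(\mu-\mu')/g':\ \mu'\in\cU,\ \|\mu'-\mu\|_\infty\le r_2,\ g'\in\cQ\},
\]
which is bounded by $cr_2$. Two of its members differ by at most $c\|\mu'-\mu''\|_\infty+c^2r_2\|g'-g''\|_\infty$. Thus $N(4c^2\delta,\cF)\le N(\delta,\cU)N(\delta/r_2,\cQ)$, and
\[
J_\cF(cr_2)\lesssim J_\cU(r_2)+r_2J_\cQ(1)\lesssim\bar r_2 .
\]
By Lemma~\ref{lem:greedy}, Lemma~\ref{lem:max} applies on $G_u$ with $b_i=m_u/(np_u)$. It gives $\rms(\mathbf 1_{\mathcal E}\|M_{u\ell}\|)\lesssim p_u2^{\ell/2}\sigma_u$, now with $\sigma_u=\bar r_2m_u^{-1/2}$. By Lemmas \ref{lem:sum} and \ref{lem:greedy}, the mean square of this contribution is
\[
\lesssim\bar r_2^{\,4\alpha}\sum_up_u^2m_u^{-2\alpha}\le4\bar r_2^{\,4\alpha}\Gamma^2 .
\]
Adding the bounds completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We must show that $\mathfrak R\asymp\min(r_2,n^{-\alpha})+\Lambda+r_2^{2\alpha}\Gamma+r_1r_2+D(r_2)$.

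\begin{proof}
If $r_2\ge n^{-\alpha}$, the upper bound is Theorem~\ref{thm:upper} with singleton classes. Otherwise \eqref{eq:plugin} shows that $\bar P_n\hat\mu$ has risk $\lesssim\Lambda+r_2$. It remains to bound $\mathfrak R$ below by each of the five terms.

\textbf{Common construction.} Let $W_i=(i,x_i)$ with $x_i\in\{0,1\}$. Fix $\hat g=1/2$ and $\hat\mu(a,(i,x))=x$. Let $V_i\sim N(0,1)$ and
\[
\mu(t,z,(i,x))=x+h_i(z),\qquad h_i\in\cH^s(1),\quad\|h_i\|_\infty\le r_2 .
\]
Partition the units into \emph{clusters}, each contained in some $S_j$. Each cluster $C$ independently draws one exposure $Z_C$, which all its members receive. This is possible because they have the same resolution. Treatments are independent fair coins. A source may carry several independent variables, so Assumption~\ref{as:dep} holds.

Unless stated otherwise, the partition is arbitrary, $Z_C$ is uniform on its range, $x_i=0$ and $h_i=0$. We let $c_0>0$ be a small constant depending only on $s$.

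\textbf{Step 1: the term $\Lambda$.} Take $y$ from Lemma~\ref{lem:index}(c). For $\theta\in\{0,1\}$, let source $j$ carry an additional independent variable $\gamma_j\sim N(\theta\sqrt{y_j},1)$. Put
\[
x_i=\mathbf 1\Big\{\sum_{j:i\in S_j}\sqrt{y_j}\,\gamma_j>0\Big\}.
\]
With $\Phi$ the normal distribution function, $\psi$ is the constant $n^{-1}\sum_i\Phi(\theta\sqrt{y^{(i)}})$. Its two values differ by at least $\Phi'(1)\Lambda$. The two mean vectors of $(\gamma_j)$ are at distance one, so the data laws have $\mathrm{TV}\le2\Phi(1/2)-1<1/2$. Hence $\mathfrak R\gtrsim\Lambda$.

\textbf{Step 2: the term $D(r_2)$.} For $d_i<\infty$, compare $h_i=0$ with $h_i(z)=c_0\min(r_2,d_i^{-s})\sin^2(\pi d_iz)$. These functions vanish on the grids, so the data laws coincide. The integrals of $\psi(1,\cdot)$ differ by $c_0D(r_2)/2$. Hence $\mathfrak R\gtrsim D(r_2)$.

\textbf{Step 3: the term $r_1r_2$.} Let $\zeta_C(z)=r_1(\cos2\pi z-e_C)/4$, where $e_C$ makes $\zeta_C$ average to zero over the range of $Z_C$. Then $|\zeta_C|\le1/2$. For $|\eta|\le1$ and $|\theta|\le1/2$, define
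\[
\chi(\eta,\theta)=\frac{2\eta+\theta}{1+\sqrt{1+2\eta\theta+\theta^2}} .
\]
This is the solution in $[-1,1]$ of $\chi+\theta(\chi^2-1)/2=\eta$. The radicand is at least $1/4$, so each derivative of $\chi$ is bounded. If $\eta$ is uniform on $[-1,1]$, then $\chi(\eta,\theta)$ has density $(1+\theta x)/2$ on $[-1,1]$ and mean $\theta/3$.

Draw independent uniform variables $\eta_C\in[-1,1]$, and consider two priors on models:
\begin{itemize}
\item $Z_C$ has density $1+\eta_C\zeta_C$ relative to the uniform law, and $h_i=c_0r_2\eta_C$ for $i\in C$;
\item $Z_C$ is uniform, and $h_i(z)=c_0r_2\,\chi(\eta_C,\zeta_C(z))$ for $i\in C$.
\end{itemize}
All these models are admissible. Under either mixture, the pairs $(Z_C,h_i(Z_C)/(c_0r_2))$ are independent across clusters. Their first coordinate is uniform, and the second has conditional density $(1+\zeta_C(Z_C)x)/2$. So the two mixtures give the same data law, and any estimator has the same mean under both.

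By Jensen's inequality, this mean is within the worst-case risk of each prior mean of $\psi$. The two prior means differ by $c_0r_1r_2(\cos2\pi z-e)/12$ for a constant $e$. This function has norm at least $c_0r_1r_2/12$. Hence $\mathfrak R\gtrsim r_1r_2$.

\textbf{A multiscale Assouad bound.} Fix a compactly supported orthonormal wavelet $\phi$ with $q$ continuous derivatives and integral zero \citep{daub}. Let $\phi_{\ell k}(z)=2^{\ell/2}\phi(2^\ell z-k)$, keeping only those $k$ for which the support lies in $[0,1]$. There is $\ell_*=\ell_*(s)$ such that at least $2^{\ell-1}$ indices remain for $\ell\ge\ell_*$. Supports overlap boundedly, so $\sum_k\phi_{\ell k}(z)^2\lesssim2^\ell$ for every $z$. For bits $\omega_{\ell k}\in\{0,1\}$, put
\[
f^\omega_\ell=\delta_\ell\sum_k\omega_{\ell k}\phi_{\ell k},\qquad\delta_\ell=c_02^{-\ell(s+1/2)} .
\]
For small $c_0$, we have $f^\omega_\ell\in\cH^s(1/2)$ and $\|f_\ell^\omega\|_\infty\le2^{-\ell s}/2$.

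Let $E_\ell$, $\ell\ge\ell_*$, be disjoint sets of units, and put $w_\ell=|E_\ell|/n$. Give the bits a uniform prior. For $i\in E_\ell$, let $h_i$ be $f_\ell^\omega$ plus a constant, where the constants may be drawn from a prior independent of $\omega$. Then $\int\psi(1,z)\phi_{\ell k}(z)\,dz=w_\ell\delta_\ell\omega_{\ell k}$.

Let $\mathrm{tv}_{\ell k}$ be the largest total variation distance caused by flipping $\omega_{\ell k}$, after the constants are integrated out. Suppose that
\begin{equation}\label{eq:tv}
\textstyle\sum_k\mathrm{tv}_{\ell k}^2\le2^\ell/8\quad\text{for every }\ell .
\end{equation}
Then the average of $\mathrm{tv}_{\ell k}$ over $k$ is at most $1/2$. Bessel's inequality and the two-point bound give
\begin{equation}\label{eq:assouad}
\mathfrak R^2\ge\frac14\sum_{\ell,k}w_\ell^2\delta_\ell^2(1-\mathrm{tv}_{\ell k})\gtrsim\sum_\ell w_\ell^22^{-2\ell s}.
\end{equation}

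\textbf{Step 4: the term $\min(r_2,n^{-\alpha})$.} Take the smallest $\ell\ge\ell_*$ with $2^{-\ell s}\le\min(r_2,n^{-\alpha})$. Let $E_\ell=[n]$ and $h_i=f_\ell^\omega$. A shift of $N(0,1)$ by $x$ has $H^2\le x^2/4$. Conditioning on the exposures,
\[
\sum_k\mathrm{tv}_{\ell k}^2\le\frac{\delta_\ell^2}4\sum_i\E\sum_k\phi_{\ell k}(Z_i)^2\lesssim n\delta_\ell^22^\ell\le c_0^22^\ell .
\]
So \eqref{eq:tv} holds for small $c_0$, and \eqref{eq:assouad} gives $\mathfrak R\gtrsim\min(r_2,n^{-\alpha})$.

\textbf{Step 5: the term $r_2^{2\alpha}\Gamma$.} Let $\ell_0$ be the smallest $\ell\ge\ell_*$ with $2^{-\ell s}\le r_2$. For $\ell\ge\ell_0$, put $k_\ell=\lceil r_2^22^{\ell(2s+1)}\rceil$. The number inside the ceiling is at least one, so
\begin{equation}\label{eq:k}
k_\ell\le2r_2^22^{\ell(2s+1)},\qquad(r_2^2/k_\ell)^\alpha\asymp2^{-\ell s},\qquad k_{\ell+1}\asymp k_\ell,\qquad k_{\ell_0}\asymp r_2^{-1/s}.
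\end{equation}
Choose a union $F_\ell$ of at most $k_\ell$ sets $S_j$ with $|F_\ell|=n\rho(k_\ell)$. Let $E_\ell=F_\ell\setminus\bigcup_{\ell_0\le\ell'<\ell}F_{\ell'}$. We can split $E_\ell$ into at most $k_\ell$ clusters. Below we use only that there are at most $2k_\ell$.

For $i$ in a cluster $C\subseteq E_\ell$, set
\[
h_i=f_\ell^\omega+r_2\eta_C/2 ,
\]
where the $\eta_C$ are independent with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. These models are admissible. The function $\sqrt p$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt p)')^2=\pi^2/4$. Hence a shift of $p$ by $x$ has $H^2\le\pi^2x^2/4$.

The data are generated from the independent pairs $(Z_C,\ \eta_C+2f_\ell^\omega(Z_C)/r_2)$ by a mechanism that does not involve $\omega$. Therefore
\[
\sum_k\mathrm{tv}_{\ell k}^2\le\frac{\pi^2\delta_\ell^2}{r_2^2}\sum_{C\subseteq E_\ell}\E\sum_k\phi_{\ell k}(Z_C)^2\lesssim\frac{k_\ell\delta_\ell^22^\ell}{r_2^2}\le2c_0^22^\ell .
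\]
Again \eqref{eq:tv} and \eqref{eq:assouad} hold for small $c_0$. Since $\rho(k_\ell)\le\sum_{\ell'\le\ell}w_{\ell'}$, the sequence $2^{-\ell s}\rho(k_\ell)$ is dominated by the convolution of $2^{-\ell s}w_\ell$ with $(2^{-ms})_{m\ge0}$. Young's inequality yields
\[
\sum_{\ell\ge\ell_0}2^{-2\ell s}\rho(k_\ell)^2\lesssim\mathfrak R^2 .
\]
Each interval $(k_{\ell-1},k_\ell]$ contains boundedly many powers of two. By \eqref{eq:k} and the monotonicity of $\rho$,
\[
r_2^{4\alpha}\sum_{2^v>k_{\ell_0}}\rho(2^v)^22^{-2\alpha v}\lesssim\mathfrak R^2 .
\]
For the remaining scales, Lemma~\ref{lem:index}(a), \eqref{eq:k} and Step 1 give
\[
r_2^{4\alpha}\sum_{2^v\le k_{\ell_0}}\rho(2^v)^22^{-2\alpha v}\lesssim r_2^{4\alpha}\Lambda^2k_{\ell_0}^{1-2\alpha}\asymp r_2^{2-1/s}\Lambda^2\lesssim\mathfrak R^2 .
\]
Adding the two displays proves $\mathfrak R\gtrsim r_2^{2\alpha}\Gamma$, and hence \eqref{eq:minimax}.

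\textbf{Shares of treated neighbors.} On a union of graphs $K_{d,d}$, use the sides of the components as clusters in every step. In Step 5, choose each $F_\ell$ to be a union of components, so that $E_\ell$ has at most $2k_\ell$ sides.

Replace the fair coins as follows. If $C'$ is the side opposite to $C$, treat a uniformly random subset of $C$ of size $dZ_{C'}$. Every $Z_i$ is then the share of treated neighbors of $i$. All exposure laws above are symmetric about $1/2$. So for $i\in C$, $T_i$ is still a fair coin independent of $(Z_C,W_i)$, and $g$ is unchanged. The treatments are drawn from the exposures by the same rule in all models, and $\mu$ does not depend on $t$. All the equalities of laws and total variation bounds therefore persist. The upper bound holds because the model has become smaller.
\end{proof}

\section{Proof of Theorem \ref{thm:tnet}}

We must show that $\|\hat\psi^{\rm TNet}-\psi\|=O_p(n^{-2/5}+r_1(n)r_2(n))$. Constants may now also depend on the spline degree. Call a class \emph{regular} if it is uniformly bounded and satisfies condition 3, with constants independent of $n$. A single bounded function forms a regular class. By contraction and the identity $4xy=(x+y)^2-(x-y)^2$, regularity is preserved by sums, products, and reciprocals of classes bounded away from zero.

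\begin{lemma}\label{lem:rad}
Let $\cF$ be regular and $K\lesssim\sqrt n$. Let $h$ range over piecewise polynomials of a fixed degree on the $2K$ cells of $\mathcal A$, with $\|h\|\le1$. Under the hypotheses of Theorem~\ref{thm:tnet},
\[
\E\sup_{f\in\cF,\,h}\Big\{|(\PP_n-\PP)(hf)|+|\PP_n(Vhf)|+|\langle h,(\bar P_n-\bar P)f\rangle|\Big\}\lesssim\sqrt{K/n}.
\]
\end{lemma}

\begin{proof}
By condition 1, the units split into at most $c+1$ sets within which no source is shared. It suffices to treat the sums over one such set $G$, whose units are independent. We have $\langle h,f(\cdot,W_i)\rangle=\E[h(A_i)(f/g)(O_i)\mid(W_k)_{k\in G}]$. So Jensen's inequality reduces the third term to the first, applied to the regular class $\cF/g$.

By symmetrization, it remains to prove $\E\sup_h\Psi(h)\lesssim\sqrt{nK}$, where
\[
\Psi(h)=\sup_{f\in\cF}\Big|\sum_{i\in G}\tau_ie_ih(A_i)f(O_i)\Big|
\]
and either $e_i=1$ for all $i$ or $e_i=|V_i|$ for all $i$. The map $\Psi$ is a seminorm on a space of dimension $O(K)$. Its supremum is thus at most twice its maximum over a $1/2$-net of the unit ball, which has size $e^{O(K)}$.

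On each cell $B$ we have $\sup_Bh^2\lesssim K\int_Bh^2$. By contraction, $\E_\tau\Psi(h)\lesssim\sqrt K\,\E_\tau\Psi(1)$ for all $h$ at once. Write $e_i=\int_0^\infty\mathbf 1\{e_i>x\}\,dx$. The $e_i$ are independent of the $O_i$, so regularity gives
\[
\E\Psi(1)\lesssim\int_0^\infty\Big(\sum_{i\in G}\Pr(e_i>x)\Big)^{1/2}dx\lesssim\sqrt n .
\]

Given the data, the bounded differences inequality shows that $\Psi(h)-\E_\tau\Psi(h)$ is sub-Gaussian. Its variance proxy is
\[
\lesssim\sum_{i\in G}e_i^2h(A_i)^2\lesssim K\max_B\Xi_B,\qquad\Xi_B=\sum_{i\in G}e_i^2\,\mathbf 1\{A_i\in B\}.
\]
Moreover,
\[
\E\max_B\Xi_B\le\max_B\E\Xi_B+\Big(\sum_B\operatorname{Var}\Xi_B\Big)^{1/2}\lesssim n/K+\sqrt n\lesssim n/K .
\]
The expected maximum of these deviations over the net is therefore $\lesssim\sqrt{nK}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tnet}]
As in \citet{nie} and \citet{chen}, we compare $\hat\epsilon$ with its population counterpart
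\[
\check\epsilon=\bar P\big((\mu-\hat\mu)g/\hat g\big)\big/\bar P\big(g/\hat g^2\big).
\]
In each arm it lies in $\cH^2(c')$ for a constant $c'$, and $\|\check\epsilon\|_\infty\lesssim\|\hat\mu-\mu\|_\infty$. Such a function has a spline approximation $\tilde\epsilon$ with $\|\tilde\epsilon-\check\epsilon\|_\infty\lesssim K^{-2}$ \citep[Chapter 6]{schumaker}.

Put $h=\hat\epsilon-\tilde\epsilon$. The normal equations and the definition of $\check\epsilon$ give
\[
\PP_n\frac{h^2}{\hat g^2}=\PP_n\frac{Vh}{\hat g}+(\PP_n-\PP)\Big(h\,\frac{\mu-\hat\mu}{\hat g}-\frac{h\tilde\epsilon}{\hat g^2}\Big)+\PP\frac{h(\check\epsilon-\tilde\epsilon)}{\hat g^2}.
\]
The functions $h\tilde\epsilon$ and $h^2$ are piecewise polynomials of fixed degree, with $\|h\tilde\epsilon\|\lesssim\|h\|$ and $\|h^2\|\lesssim\sqrt K\|h\|^2$. By Lemma~\ref{lem:rad}, the right side is at most $\|h\|\,O_p(\sqrt{K/n}+K^{-2})$. The left side is at least $\|h\|^2\{c^{-3}-O_p(K/\sqrt n)\}$. With $K\asymp n^{1/5}$, we conclude that $\|\hat\epsilon-\check\epsilon\|=O_p(n^{-2/5})$.

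Finally, $\bar P\{(\hat\mu+\check\epsilon/\hat g-\mu)g/\hat g\}=0$, and so
\[
\hat\psi^{\rm TNet}-\psi=(\bar P_n-\bar P)\hat\mu+\check\epsilon\,(\bar P_n-\bar P)\frac1{\hat g}+(\hat\epsilon-\check\epsilon)\bar P_n\frac1{\hat g}+\bar P\Big\{\Big(\hat\mu+\frac{\check\epsilon}{\hat g}-\mu\Big)\Big(1-\frac g{\hat g}\Big)\Big\}.
\]
By smoothness, $(\bar P_n-\bar P)\hat\mu$ and $(\bar P_n-\bar P)(1/\hat g)$ are within $O(K^{-2})$ of their projections onto piecewise linear functions. By Lemma~\ref{lem:rad}, these projections have norm $O_p(\sqrt{K/n})$. The first three terms are therefore $O_p(n^{-2/5})$. The last has norm $\lesssim\|\hat\mu-\mu\|_\infty\|\hat g-g\|_\infty=O_p(r_1(n)r_2(n))$.
\end{proof}

\end{document}
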